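# Deterministic Distributed Coloring Needs Almost Logarithmic Time, Even with Global Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In networks of small diameter, distributed algorithms are commonly derandomized by summing conditional expectations over a spanning tree. We prove a nearly tight lower bound for this approach. A deterministic $(\Delta+1)$-coloring algorithm that may compute global aggregates of $\operatorname{poly}\log n$ bits needs either $\Omega(\log n/\log\log n)$ aggregates or $\Omega(\log n/(\log\log n)^2)$ communication rounds. This holds on trees and with unbounded messages. Conversely, $O(\log n/\log\log n)$ aggregates and $\operatorname{poly}\log\log n$ rounds with unbounded messages suffice.

The proof has two parts. First, for every problem whose solutions restrict to connected components, $o(\log n/\log\log n)$ such aggregates can be removed from a deterministic algorithm, at the price of replacing $n$ by $\sqrt n$. Second, deterministic $(\Delta+1)$-coloring in the LOCAL model needs $\min\{2^{\Omega(\sqrt{\log\Delta})},\Omega(\log_\Delta n)\}$ rounds. In particular, it has no $(\operatorname{poly}\log\Delta+O(\log^*n))$-round algorithm.

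## 1 Introduction

Consider a network given as an $n$-node graph of maximum degree $\Delta$. Its nodes know $n$ and $\Delta$, have distinct identifiers from a range of size at least $2n$ and at most $\operatorname{poly}n$, and talk to their neighbors in synchronous rounds. Messages are unbounded in the LOCAL model and have $O(\log n)$ bits in the CONGEST model. Local computation is free.

**Distributed Graph Coloring.** With randomization, $(\Delta+1)$-coloring and even $(\mathit{degree}+1)$-list coloring take $\operatorname{poly}\log\log n$ LOCAL rounds [HKNT22]. The first polylogarithmic deterministic CONGEST algorithm is due to Bamberger, Kuhn and Maus [BKM20]. Following [CPS17], they fix a shared random seed bit by bit, and they choose each bit by computing a sum over the whole network. In diameter $D$ this takes $O(D\log n\log^2\Delta)$ rounds.

When $D$ is small, global sums are cheap. They also reach beyond every local view, so locality lower bounds do not apply to them. One may therefore hope that a few sums bring deterministic coloring down to the randomized running time. We show that they do not.

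### 1.1 Our Contributions on Global Aggregation

In an *aggregation step of width $b$*, each node contributes a $b$-bit string. All nodes then learn the combination of these strings under a commutative and associative operation on $\{0,1\}^b$. Sums, minima and vectors of sums are examples.

We consider algorithms that interleave $T$ LOCAL rounds with $a$ aggregation steps. The operations and the interleaving may depend on earlier aggregates. We write $\log$ for the binary logarithm and $[k]$ for $\{1,\dots,k\}$.

**Theorem 1.1.** *There are constants $c>0$ and $\Delta_0$ with the following property. Let $\Delta\ge\Delta_0$,*
$$2\le T+1\le\min\{2^{c\sqrt{\log\Delta}},\ c\log_\Delta n\},\qquad a\le \frac{c\log n}{\log(b\log n)}.$$
*Suppose that a deterministic algorithm with $T$ rounds and $a$ aggregation steps of width $b$ properly $k$-colors all $n$-node trees of maximum degree $\Delta$. Then*
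$$k>\Delta^{1+c/\log(T+1)}\ge\Delta\cdot2^{\sqrt{\log\Delta}}.$$

Choosing $\log\Delta=\lceil(\log\log n/c)^2\rceil$ gives a bound in terms of $n$ alone.

**Corollary 1.2.** *For $b\le\operatorname{poly}\log n$, deterministic $(\Delta+1)$-coloring needs $\Omega(\log n/(\log\log n)^2)$ rounds or $\Omega(\log n/\log\log n)$ aggregation steps.*

Our treatment of aggregation is not specific to coloring. Call a problem *componentwise* if a correct output on a disjoint union of graphs is correct on each of them.

**Theorem 1.3.** *Let $a,b\ge1$, let $\ell\ge1$ be an integer, and put $n'=\lfloor n/(8a^2b)^{4a}\rfloor$. Suppose that a deterministic algorithm with $T$ rounds and $a$ aggregation steps of width $b$ solves a componentwise problem on all graphs, connected or not, with at most $n$ nodes, degree at most $\Delta$ and identifiers in $[n^\ell]$. Then a deterministic $T$-round algorithm without aggregation, and with no larger messages, does the same with $n'$ in place of $n$.*

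For example, the $\Omega(\log n/\log\log n)$ bounds for maximal matching and maximal independent set [BBH+19] now hold for $T+a$ whenever $b\le\operatorname{poly}\log n$. A standard argument shows that this threshold on $a$ is optimal.

**Proposition 1.4.** *The $(\mathit{degree}+1)$-list coloring problem with colors from $[\operatorname{poly}n]$ can be solved deterministically with $\operatorname{poly}\log\log n$ LOCAL rounds and $O(\log n/\log\log n)$ aggregation steps of width $O(\log^2n)$.*

At this width, the optimal value of $T+a$ is thus determined up to a factor $O(\log\log n)$.

### 1.2 Our Contributions in LOCAL and CONGEST

Already for $a=0$, Theorem 1.1 improves the published bounds.

**Corollary 1.5.** *In the LOCAL model, and hence in CONGEST, $O(\Delta)$-coloring of trees*

1. *needs $\Omega(\log n/(\log\log n)^2)$ rounds deterministically;*
2. *has no deterministic algorithm with $2^{o(\sqrt{\log\Delta})}+O(\log^*n)$ rounds;*
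3. *needs $\Omega(\log\log n/(\log\log\log n)^2)$ rounds with failure probability at most $1/n$.*

Two stronger statements remain out of our reach. We do not obtain a bound polynomial in $\Delta$. We also do not bound arbitrary CONGEST algorithms on networks of constant diameter. If the graph to be colored is a subgraph of such a network, our results cover the algorithms that use the remaining edges only for aggregation.

### 1.3 Related Work

**Lower Bounds for Coloring:** Linial [Lin92] proved an $\Omega(\log^*n)$ bound. A bound of $\Omega(\Delta^{1/3})$ is known in a weakened version of LOCAL [HKMS16]. The closest work is by Balliu et al. [BBD+26]. They exclude $O(\Delta)$-coloring in $o(\log\Delta/\log\log\Delta)+O(\log^*n)$ LOCAL rounds. In terms of $n$, they obtain $\Omega(\sqrt{\log n/\log\log n})$ for deterministic algorithms and $\Omega(\sqrt{\log\log n/\log\log\log n})$ for randomized ones. We do not use their proof, and we claim no priority for ideas that the two arguments may share.

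**Deterministic Algorithms:** Known running times include $\tilde O(\log^{5/3}n)$ in LOCAL [GG24], as well as $O(\log^2\Delta\log n)$ [GK21] and $O(\sqrt\Delta+\log^*n)$ [FK26] in CONGEST. In the congested clique, $O(1)$ rounds suffice [CDP20]. That algorithm evaluates polynomially many sums in parallel. Theorem 1.1 shows that an algorithm in our model with $T+a=O(1)$ must have polynomial width.

**Techniques:** Section 2 solves a form of the missing item problem [Sto23]. Its information argument follows round elimination in communication complexity [MNSW98] and resembles the compression argument of [ACK22]. In Section 3, the layer-by-layer labeling game is in the spirit of Marks [Mar16], and the use of influence is inspired by Cleve [Cle86]. Our shares are pointwise versions of directed information [Mas90].

### 1.4 Our Lower Bound in a Nutshell

**Guessing the aggregates.** Once the aggregates are fixed, the algorithm is an ordinary local one and has a bad instance. But inserting that instance changes the aggregates, and there are too many possible values to insert a bad instance for each. We instead insert bad instances for a few random predictions. A fixed point theorem gives the predictions the same distribution as the outcome they cause. A short partial aggregate says little about any one prediction, so that prediction can later be exchanged for the true outcome.

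**Neighbors have little influence.** The algorithm of [BKM20] selects a color by gradually shrinking a set of candidates. We view an arbitrary algorithm in this way, by revealing a node's surroundings layer by layer and tracking the conditional distribution of its color. The $\Delta$ branches compete to influence this distribution. In equilibrium, no branch can achieve influence much above $1/\Delta$.

**Someone has to lead.** With about $\Delta$ colors, such small influence prevents conflicts only if one endpoint of an edge makes nearly all its decisions before the other. We show that this cannot hold for all pairs among $O(T)$ independent nodes. They would be linearly ordered, and their delays would add up to more than $T$. Adding the delays by doubling loses only a factor $O(\log T)$.

## 2 Eliminating Global Aggregation

The main statement of this section concerns a communication game. The information inequalities that we use are collected in Section 5.

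**Lemma 2.1.** *Let $a,b\ge1$, $\rho=8a^2b$, $m=\rho^a$ and $P=a\rho m$. Each of $P$ players holds a sequence of $m$ guesses from $\{0,1\}^{ab}$. In each of $a$ steps, all players simultaneously write $b$ bits on a public board, as a deterministic function of their own guesses and the board. The final board determines a string $\omega\in\{0,1\}^{ab}$. Then on some input, $\omega$ is one of the guesses.*

The total number of guesses is $K:=Pm\le(8a^2b)^{4a}$. We first derive Theorem 1.3.

*Proof of Theorem 1.3.* For $\omega\in\{0,1\}^{ab}$, let $\mathcal A_\omega$ be the given algorithm with the results of its aggregation steps read from $\omega$. It is a $T$-round algorithm without aggregation. Choose $K$ disjoint pools of $(n')^\ell$ identifiers. If some $\mathcal A_\omega$ is correct on all instances with at most $n'$ nodes and identifiers from one fixed pool, we rename the identifiers and are done.

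Otherwise, let $G(j,\omega)$ be an instance from pool $j$ on which $\mathcal A_\omega$ fails. Map guesses $\omega_1,\dots,\omega_K$ to the disjoint union of the graphs $G(j,\omega_j)$. Each player simulates the algorithm on its own $m$ graphs. In an aggregation step it writes the combination of the strings of its nodes, so the board determines the aggregate.

By Lemma 2.1, on some input the sequence of aggregates equals a guess $\omega_j$. The algorithm then acts as $\mathcal A_{\omega_j}$ and fails on $G(j,\omega_j)$, a contradiction. ∎

*Proof of Lemma 2.1.* We consider only boards that arise on some input. An input of player $i$ is *consistent* with a board $W$ if it produces the entries of $i$ on $W$. Any choice of consistent inputs, one per player, produces $W$. A tuple of strings is *available* to $i$ at $W$ if some consistent input of $i$ contains all its strings.

**Constructing the predictions.** For each board $W$ after $t$ steps, we define a distribution $\nu_W$ on tuples of length $\rho^{a-t}$. For $t=a$, it is the point mass at the output $\omega$.

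For $t<a$, let $\pi$ be any distribution on tuples of length $\rho^{a-t-1}$. Each player $i$ independently draws $\rho$ independent samples $S_{i,1},\dots,S_{i,\rho}$ from $\pi$. By a fixed rule, it selects a consistent input containing all of them if there is one, and an arbitrary consistent input otherwise. It then writes the next message $\mu_i$ of that input. This gives a random board $W'$.

The map $\pi\mapsto\mathbb E[\nu_{W'}]$ is continuous, so by Brouwer's theorem it has a fixed point. We use this $\pi$, and we let $\nu_W$ be the law of $\rho$ concatenated independent samples from it.

**Predictions remain available.** Let $\alpha_i(W)$ be the probability that a sample from $\nu_W$ is unavailable to $i$ at $W$. Let $\alpha(W)$ be its average over $i$. On the empty board, $\alpha=0$.

Fix $W$. Whether a tuple $S$ is available to $i$ at $W'$ depends only on $(S,\mu_i)$. Let $\beta_i$ be the probability that it is unavailable when $S\sim\pi$ is independent of $\mu_i$.

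The samples of player $i$ are independent, so some $l$ has $I(S_{i,l};\mu_i)\le b/\rho$. The tuple $S_{i,l}$ is unavailable at $W'$ with probability at most $\alpha_i(W)$. By Pinsker's inequality,
$$\beta_i\le\alpha_i(W)+\sqrt{b/(2\rho)}=\alpha_i(W)+\frac1{4a}.$$

Now draw $W'$ and then $S\sim\nu_{W'}$. By the fixed point property, $S$ has law $\pi$. The messages are independent, so $\sum_iI(\mu_i;S)\le mab$. Pinsker's inequality and concavity give
$$\mathbb E[\alpha(W')]\le\frac1P\sum_i\beta_i+\sqrt{\frac{mab}{2P}}\le\alpha(W)+\frac1{2a}.$$

Hence some final board has $\alpha\le1/2$. Its output is available to some player, which proves the lemma. ∎

## 3 A Lower Bound for Local Coloring Rules

Fix the infinite $\Delta$-regular tree with a proper $\Delta$-edge-coloring, whose colors serve as port numbers. A *$T$-round rule* maps every labeling of the radius-$T$ ball around a node, with labels from $[N]$, to a color in $[k]$. It is *proper* if adjacent nodes get different colors whenever all labels in the union of their balls are distinct.

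**Lemma 3.1.** *Let $h=T+1\ge2$, $3\le\Delta\le k<\Delta^2$ and $N=\Delta^{8h}$. Put*
$$q=200h^3\,\frac k\Delta\,\ln k,\qquad r=\lceil q^{1000\log h}\rceil.$$
*If $\Delta\ge r^{10}$, then no $T$-round rule is proper.*

For the rest of the section, we fix these parameters and suppose that a proper rule exists.

**General Idea:** Section 3.1 constructs a random labeling in which one port has little influence. Section 3.2 finds two independent copies of this process that end in the same color, with neither leading the other. Section 3.3 transfers this to the endpoints of an edge and completes the proof.

### 3.1 Labelings in Which a Port Has Little Influence

For $0\le t\le h$, a *view at stage $t$* labels the nodes at distance less than $t$ from the root. For $1\le t<h$, a *move* of port $i$ labels the nodes at distance exactly $t$ behind that port.

Put $\kappa=k+1$. A random labeling of a set of nodes is *$t$-spread* if every event of the following two kinds has probability at most $\kappa^t/N$: a given node gets a given label, or two given nodes get the same label. The uniform labeling is $0$-spread. A product of $t$-spread laws on disjoint sets is $t$-spread. A law with density at most $\kappa$ relative to a $t$-spread law is $(t+1)$-spread.

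A *strategy* assigns to each view $w$ at a stage $1\le t<h$ and each port $i$ a $t$-spread law $\sigma_i(w)$ on moves. A *run* labels the root uniformly and then lets the ports move independently at each stage. At stage $h$, the rule determines the color of the run.

Let $X_w$ be the law of this color when the run is continued from $w$. Put
$$\xi_w(z)=1+kX_w(z)\in[1,\kappa].$$
The *level* of a color $z$ at $w$ is $\lfloor h\ln\xi_w(z)\rfloor$.

Given $Q\in[k]^{r-1}$, the *record* of a run consists of its color, together with the levels of that color and of the entries of $Q$ at stages $1,\dots,h$. Its entropy is at most $\ln k+hr\ln(1+h\ln\kappa)\le qr$. Let $M^Q_w$ be its law when the run is continued from $w$.

We write $X_{w,i,\beta}$ and $M^Q_{w,i,\beta}$ for these laws when the next move of port $i$ is forced to be $\beta$. With $H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$ and $Q$ uniform, the *influence* of this move is
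$$\varphi_i(w,\beta)=\frac{H^2(X_{w,i,\beta},X_w)}{\ln k}+\frac{\mathbb E_Q\,H^2(M^Q_{w,i,\beta},M^Q_w)}{qr}.$$

**Lemma 3.2.** *There are a strategy, a port $i$, and a function $U\ge0$ on views at stages $1,\dots,h$ with the following properties. The function vanishes at stage $h$, and its mean at stage $1$ is at most $2h/\Delta$. For every view $w$ at a stage $1\le t<h$ and every $t$-spread law $\pi$ on moves of port $i$,*
$$\mathbb E_{\beta\sim\pi}V(w,\beta)\le U(w),\qquad\text{where }V(w,\beta)=\varphi_i(w,\beta)+\mathbb E[U(\text{next view})\mid w,\beta].$$

*Proof.* We define $\sigma_i$, $U_i$ and $V_i$ for all ports by backward induction, starting from $U_i=0$ at stage $h$. Consider $w$ at stage $t$. Given $w$, the part of the record up to stage $t$ is a function of the final color. We may thus omit that part when computing influences. So $V_i(w,\beta)$ depends only on the later stages and, continuously, on $\sigma(w)=(\sigma_1(w),\dots,\sigma_\Delta(w))$.

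The $t$-spread laws form a nonempty compact convex set. By Kakutani's theorem, there is a $\sigma(w)$ such that each $\sigma_i(w)$ maximizes the linear function $\pi\mapsto\mathbb E_{\beta\sim\pi}V_i(w,\beta)$ over this set. Let $U_i(w)$ be the maximum.

The moves of the ports are independent. By (8) and (9), their expected influences sum to at most $2$. Hence $\sum_iU_i(w)\le2(h-t)$. Averaging over the label of the root yields the port $i$. ∎

We fix this strategy and an edge $\{v,v'\}$ of color $i$. Let $A_t$ label the nodes on the side of $v$ at distance $t-1$ from $v$, and define $A'_t$ symmetrically. A *state* is $\tau_t=(A_1,A'_1,\dots,A_t,A'_t)$.

The stage-$t$ view $w_t$ of $v$ consists of $A_1,\dots,A_t$ and $A'_1,\dots,A'_{t-1}$. So $A'_t$ is the pending move of port $i$, and $A_{t+1}$ consists of the moves of the other ports. The strategy gives $A_{t+1}$ a $t$-spread law, which we call *natural*. For $t=0$ it is uniform.

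We abbreviate $X_{w_t},\xi_{w_t},M^Q_{w_t}$ to $X_t,\xi_t,M_t$. A bar denotes the expected next value under the natural law, as in $\bar\xi_t=\mathbb E[\xi_{t+1}\mid\tau_t]$. Primes denote the same objects for $v'$.

For $1\le t<h$, put $\varphi_t=\varphi_i(w_t,A'_t)$ and $V_t=V(w_t,A'_t)$. Thus $\varphi_t$ compares $\bar X_t,\bar M_t$ with $X_t,M_t$. Also put $\varphi_0=0$, $V_0=\mathbb E[U(w_1)]$ and $V_h=0$.

Suppose that $A_{t+1}$ is natural and that $A'_{t+1}$ is $(t+1)$-spread conditionally on $A_{t+1}$. Then Lemma 3.2 gives
$$\varphi_t+\mathbb E[V_{t+1}\mid\tau_t]\le V_t.\tag{1}$$
Finally, put $\Gamma_t=1+4h^2k\ln k\cdot V_t$. Note that $16\Gamma_0\le q$.

Repeated labels are rare. Suppose that we continue from a state with distinct labels, and that the two new layers at each stage are conditionally independent and $h$-spread. There are at most $\Delta^{2h}$ pairs of nodes, so
$$\Pr[\text{some label repeats}]\le\Delta^{2h}\kappa^h/N\le\Delta^{-4h}.\tag{2}$$

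The next lemma is the only place where we use that the rule is proper.

**Lemma 3.3.** *In every state $\tau_t$ with distinct labels, every color $z$ satisfies $\xi_t(z)\le16\Gamma_t$ or $\xi'_t(z)\le16\Gamma'_t$.*

*Proof.* We steer both endpoints towards $z$. For $s\ge t$, draw $A_{s+1}$ with density $\xi_{s+1}(z)/\bar\xi_s(z)$ relative to its natural law. Independently, draw $A'_{s+1}$ in the same way. Both laws are $(s+1)$-spread.

Let $\Psi_s=\Gamma_s/\xi_s(z)$. If $\bar\xi_s(z)<(1-1/h)\xi_s(z)$, then
$$\frac{\xi_s(z)}{4h^2}\le\Big(\sqrt{\xi_s(z)}-\sqrt{\bar\xi_s(z)}\Big)^2\le kH^2(X_s,\bar X_s)\le k\ln k\cdot V_s,$$
and so $\Psi_s\ge1$. Therefore, while $\Psi_s<1$, inequality (1) gives
$$\mathbb E[\Psi_{s+1}\mid\tau_s]\le\frac{\Gamma_s}{\bar\xi_s(z)}\le\frac{\Psi_s}{1-1/h}.$$
By optional stopping, $\Psi$ reaches $1$ with probability at most $(1-1/h)^{-h}\Psi_t\le4\Psi_t$. The same holds for $\Psi'$.

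By (2), the final labels are distinct with probability at least $1/2$. In that case some endpoint does not get color $z$, so $\Psi_h=1$ or $\Psi'_h=1$. Hence $4\Psi_t+4\Psi'_t\ge1/2$. ∎

For $t=0$, the lemma gives $\xi_0(z)\le q$ for all $z$. Call $z$ *common* if $X_0(z)\ge1/(2k)$. The common colors have total probability at least $1/2$, so there are at least $k/(2q)$ of them.

### 3.2 Independent Runs Without a Leader

For a run, put $x_t(z)=\xi_t(z)/\xi_0(z)$. For each $z$, this is a positive martingale that starts at $1$. For $R=(z_1,\dots,z_r)\in[k]^r$, put
$$\langle x,x'\rangle=\frac1r\sum_{l=1}^rx(z_l)x'(z_l).$$

Consider the following experiment. Choose $R$ and $j\in[r]$ uniformly, and let $z=z_j$. Then draw $J=24h$ independent runs, each with density $x_h(z)$ relative to the law of a run.

For $s\in\{0,\dots,h\}^J$, imagine an observer who sees $R$ and each run $u$ up to stage $s_u$. Let $F(s)\le0$ be the natural logarithm of the observer's posterior probability of the true index $j$. For two runs $x,x'$, with all others at stage $0$, Bayes' rule gives
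$$F(s,s')=\ln\frac{x_s(z)x'_{s'}(z)}{r\langle x_s,x'_{s'}\rangle}.$$

The *gain* of $x$ over $x'$ measures what $x$ reveals about $j$ no later than $x'$ does:
$$g_t(x|x')=\exp\sum_{s=1}^t\big(F(s,s-1)-F(s-1,s-1)\big)=x_t(z)\prod_{s=1}^t\frac{\langle x_{s-1},x'_{s-1}\rangle}{\langle x_s,x'_{s-1}\rangle}.\tag{3}$$
Put $\gamma=6\ln q$ and $\theta=10\gamma$.

**Lemma 3.4.** *With probability at least $1/(4q^2)$, the first two runs both have color $z$, and both $g_h(x|x')$ and $g_h(x'|x)$ exceed $e^\theta$.*

*Proof.* We read stages below $0$ as $0$ and stages above $h$ as $h$. For distinct runs $u,v,w$, list their stages in this order and keep all other runs at stage $0$. The *share* of $w$ against $u$ and $v$ with *delays* $d$ and $d'$ is
$$G(w\mid u{:}d,\,v{:}d')=\sum_{t=1}^h\big(F(t-d,t-d',t)-F(t-d,t-d',t-1)\big).$$
A run with delay at least $h$ is never seen, and we omit it from the notation. In particular, $G(w\mid u{:}1)$ is the logarithm of the gain of $w$ over $u$.

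By Lemma 5.1, each instance of the following statements fails with probability at most $q^{-6}$.

- **(P)** A share is at least $-\gamma$.
- **(M)** Decreasing one or both delays increases a share by at most $\gamma$.

Only delays between $-h$ and $h$ matter. So there are at most $2J^3(2h+1)^4\le q^3$ instances.

The color $z$ is common with probability at least $1/(2q)$. In that case, each run has color $z$ with probability $\kappa X_0(z)/\xi_0(z)\ge1/3$. By Chebyshev's inequality, at least $4h$ runs then have color $z$ with probability at least $5/6$. Also, $z$ occurs only once in $R$, except with probability $r/k$.

Hence, with probability at least $1/(4q)$, statements (P) and (M) hold throughout, $z$ occurs once in $R$, and $4h$ runs have color $z$. We fix such an outcome and consider only these runs. Each has $x_h(z)\ge k/q\ge r$ and $x_h(z_l)\le1$ for $l\ne j$. So seeing one of them completely raises $F$ from $F(0)=-\ln r$ by at least
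$$\lambda:=\ln(r/2).$$

Say that $u$ *leads* $v$ if $G(v\mid u{:}1)\le\theta$. We show that in some pair neither run leads the other. This proves the lemma, since the runs are exchangeable and $\binom J2\le q$. Suppose otherwise, and orient each pair away from a leader.

**The orientation is transitive.** Suppose that $u$ leads $v$, $v$ leads $w$, and $w$ leads $u$. Advancing the three runs in turn and using (M), we get
$$F(h,h,h)-F(0)=G(u\mid v{:}1,w{:}1)+G(v\mid u{:}0,w{:}1)+G(w\mid u{:}0,v{:}0)\le3\theta+3\gamma.$$
By (P), the left side is at least $\lambda-2\gamma$. This contradicts the choice of $r$. So the runs can be ordered such that each leads all later ones.

**Delays add up.** Let $u$ lead $v$, and let $v$ lead $w$. For $d\ge1$, advance the runs in turn with $w$ shifted by $d$, once without $v$ and once with it. This gives
$$\begin{aligned}
F(h,0,h)-F(0)&=G(u\mid w{:}1-d)+G(w\mid u{:}d),\\
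F(h,h,h)-F(0)&=G(u\mid v{:}1,w{:}1-d)+G(v\mid u{:}0,w{:}1-d)+G(w\mid u{:}d,v{:}d).
\end{aligned}$$
We compare the left sides by (P) and the two shares of $u$ by (M). The share of $v$ is at most $\theta+\gamma$ by (M). Therefore
$$G(w\mid u{:}d)\le G(w\mid u{:}d,v{:}d)+\theta+3\gamma.\tag{4}$$

Next, we evaluate the finite sum $\sum_{t\in\mathbb Z}\big(F(t,t+m,t+2m)-F(t,t,t)\big)$ in two ways. We can first shift $w$ and then $v$, one unit at a time, or first shift $v$ and then $w$. Hence
$$\begin{aligned}
&\sum_{d=1}^{2m}G(w\mid u{:}d,v{:}d)+\sum_{d=1}^mG(v\mid u{:}d,w{:}d-2m)\\
&\qquad=\sum_{d=1}^mG(v\mid u{:}d,w{:}d)+\sum_{d=1}^{2m}G(w\mid u{:}d,v{:}d-m).
\end{aligned}$$

Put $S_m(w|u)=\sum_{d=1}^mG(w\mid u{:}d)$. The second sum is at least $-m\gamma$. The third is at most $S_m(v|u)+m\gamma$. In the fourth, the terms with $d\le m$ are at most $\theta+\gamma$ each, and the others total at most $S_m(w|v)+m\gamma$. Together with (4) and $\theta=10\gamma$, this yields
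$$S_{2m}(w|u)\le S_m(v|u)+S_m(w|v)+4m\theta.$$

**The delays exceed the running time.** By induction, if $w$ comes $m=2^\ell$ places after $u$, then $S_m(w|u)\le m(2\ell+1)\theta$. Choose $\ell$ with $2h\le m<4h$, so that $\ell\le3\log h$.

For $d\ge h$ we have $G(w\mid u{:}d)\ge\lambda$. With (P), this gives $S_m(w|u)\ge m(\lambda/2-\gamma)$. It follows that $\lambda\le(4\ell+3)\theta\le900\log h\ln q$, which contradicts the choice of $r$. ∎

We need the gains to arise before the runs become too unlikely. Call two runs *balanced at stage $t$* if

- $x_s(z)\le r$ and $x'_s(z)\le r$ for all $s<t$, and
- $g_t(x|x')\ge q^{10}$ and $g_t(x'|x)\ge q^{10}$.

**Lemma 3.5.** *There is a $t\in[h]$ such that, with probability at least $q^{-3}$, the first two runs have color $z$ and are balanced at stage $t$.*

*Proof.* Except with probability $4hq^{-4}+4hq^{-6}\le q^{-3}$, the following hold for all $t\in[h]$ and both orders of the two runs:
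$$\sum_{l\ne j}x_t(z_l)\le q^4r,\qquad F(t,t)\ge F(t,0)-\gamma,\qquad\sum_{s=t+1}^h\big(F(s,s)-F(s,s-1)\big)\ge-\gamma.$$
The first is Markov's inequality: the other entries of $R$ are independent of the runs, and $x_t$ has average at most $2$ over all colors. The other two follow from Lemma 5.1.

Assume these bounds and the event of Lemma 3.4. Let $t$ be the first stage at which $x_t(z)$ or $x'_t(z)$ exceeds $r$, or $t=h$ if there is none.

Suppose that $t<h$ and, say, $x_t(z)>r$. Then $F(t,0)\ge-\ln(1+q^4)\ge-\gamma$, so $F(h,h)-F(t,t)\le2\gamma$. By the third bound, the logarithm of each gain grows by at most $3\gamma$ after stage $t$.

In all cases, both gains at stage $t$ are at least $e^{7\gamma}\ge q^{10}$. Some value of $t$ occurs with probability at least $(1/(4q^2)-q^{-3})/h\ge q^{-3}$. ∎

### 3.3 From Independent Runs to Adjacent Nodes

The views of adjacent nodes overlap, so they are far from independent. Their records, however, are nearly independent, because port $i$ has little influence on them.

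In the *natural edge process*, $A_{s+1}$ and $A'_{s+1}$ are drawn independently from their natural laws at each stage. Let $R=(z,Q)$ be uniform and independent of this process. We define $x_s$, $x'_s$ and the gains from the views of $v$ and $v'$, using the product formula in (3).

Call $\tau_s$ *calm* if $\bar x_s\le(1+1/h)x_s$ and $\bar x'_s\le(1+1/h)x'_s$ on all entries of $R$. Fix $t$ from Lemma 3.5. Let $\mathcal E$ be the event that $\tau_0,\dots,\tau_{t-1}$ are calm, $\tau_t$ has distinct labels, and both gains at stage $t$ are at least $q^9$.

**Lemma 3.6.** *In the natural edge process, $\mathbb E[x_t(z)x'_t(z)\mathbf 1_{\mathcal E}]\ge q^{-4}$.*

*Proof.* By symmetry, we may take $j=1$ in Lemma 3.5. Given $(z,Q)$, call a pair of records *marked* if both have color $z$ and their levels up to stage $t$ agree with those of some pair of runs balanced at stage $t$. Put
$$Z_s=\frac{k^2}{\xi_0(z)^2}\,(M_s\otimes M'_s)(\text{marked pairs})\le x_s(z)x'_s(z).$$
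A run of color $z$ has density $\kappa/\xi_0(z)$ in the experiment of Section 3.2. So Lemma 3.5 gives $\mathbb E[Z_0]\ge q^{-3}/4$.

A level determines $x_s(z_l)$ up to a factor $e^{1/h}$. Hence $Z_s>0$ implies $x_s(z),x'_s(z)\le2r$ for $s<t$. By (3), $Z_t>0$ implies that both gains are at least $q^{10}e^{-5}\ge q^9$.

For $s<t$, conditional independence shows that $\mathbb E[Z_{s+1}\mid\tau_s,R]$ is $Z_s$ with $M_s,M'_s$ replaced by $\bar M_s,\bar M'_s$. Let $\delta(z)$ be the sum of $(M_s-\bar M_s)^+$ over the records of color $z$, and define $\delta'(z)$ likewise. We have the pointwise bound
$$M\otimes M'-\bar M\otimes\bar M'\le(M-\bar M)^+\otimes M'+M\otimes(M'-\bar M')^+.$$
It follows that
$$Z_s-\mathbf 1_{\tau_s\text{ calm}}\,\mathbb E[Z_{s+1}\mid\tau_s,R]\le4r^2\,\mathbf 1_{\tau_s\text{ not calm}}+2rk\big(\delta(z)+\delta'(z)\big).\tag{5}$$

We average (5) over $R$. By (8), the mean of $k\delta(z)$ is $\mathbb E_Q\,\mathrm{TV}(M_s,\bar M_s)\le\sqrt{qr\varphi_s}$. Since $\xi_s\ge1$, a uniform color has $\bar\xi_s>(1+1/h)\xi_s$ with probability at most $h\,\mathrm{TV}(X_s,\bar X_s)\le h\sqrt{\varphi_s\ln k}$. After a union bound over the entries of $R$, the right side of (5) has mean at most $qr^3(\sqrt{\varphi_s}+\sqrt{\varphi'_s})$.

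By (1), $\mathbb E\sum_s\varphi_s\le2h/\Delta$. By the Cauchy–Schwarz inequality, $\mathbb E\sum_s\sqrt{\varphi_s}\le2h/\sqrt\Delta$. We multiply (5) by the indicator that all earlier states are calm and sum over $s<t$. This gives
$$\mathbb E[Z_t\mathbf 1_{\tau_0,\dots,\tau_{t-1}\text{ calm}}]\ge\mathbb E[Z_0]-\frac{4hqr^3}{\sqrt\Delta}\ge\frac1{4q^3}-\frac1r.$$

By (2) and $Z_t\le\Delta^4$, states with repeated labels contribute at most $\Delta^{-4}$. What remains is at least $q^{-4}$. ∎

*Proof of Lemma 3.1.* Define
$$L=\prod_{s=1}^t\frac{\langle x_s,x'_s\rangle}{\langle x_s,\bar x'_{s-1}\rangle},$$
and define $L'$ symmetrically. Fix $R$, $\tau_{s-1}$ and $A_s$. These determine $x_s$. So the $s$-th factor has mean $1$ over the natural choice of $A'_s$, and it is at most $\kappa$.

Weighting by $L$ therefore gives a process in which $A_s$ is natural and $A'_s$ is conditionally $s$-spread. By (1),
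$$\mathbb E[L\Gamma_t]\le\Gamma_0\le q/16,\qquad\text{and likewise}\qquad\mathbb E[L'\Gamma'_t]\le q/16.\tag{6}$$

On $\mathcal E$, formula (3) and calmness give
$$q^9\langle x_t,x'_t\rangle\le g_t(x|x')\langle x_t,x'_t\rangle=x_t(z)\prod_{s=1}^t\frac{\langle x_s,x'_s\rangle}{\langle x_s,x'_{s-1}\rangle}\le3x_t(z)L.$$
The symmetric bound holds too. By Lemma 3.3, $x_t(z)\le16\Gamma_t$ or $x'_t(z)\le16\Gamma'_t$. So $\mathcal E$ implies
$$\langle x_t,x'_t\rangle\le48q^{-9}(L\Gamma_t+L'\Gamma'_t).\tag{7}$$

Event (7) is invariant under permuting the entries of $R$. Using this and (6), we obtain
$$\mathbb E[x_t(z)x'_t(z)\mathbf 1_{\mathcal E}]\le\mathbb E[x_t(z)x'_t(z)\mathbf 1_{(7)}]=\mathbb E[\langle x_t,x'_t\rangle\mathbf 1_{(7)}]\le6q^{-8}.$$
This contradicts Lemma 3.6. ∎

## 4 Coloring With and Without Aggregation

We now combine the two previous sections. We use Lemma 2.1 directly, so that the hard instance is connected.

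*Proof of Theorem 1.1.* Let $h=T+1$. It suffices to rule out $k=\lfloor\Delta^{1+c/\log h}\rfloor$. With $q$ and $r$ as in Lemma 3.1,
$$\log h\cdot\log q\le(3c^2+c)\log\Delta+O\big(\sqrt{\log\Delta}\,\log\log\Delta\big).$$
For small $c$ and large $\Delta_0$, we thus have $r^{10}\le\Delta$ and $N=\Delta^{8h}\le\sqrt n$. Let $K$ be the number of guesses in Lemma 2.1, or $K=1$ if $a=0$. For small $c$, the bound on $a$ gives $K\le\sqrt n$.

A *gadget* is a ball of radius $h+1$ in the edge-colored $\Delta$-regular tree. It has at most $\Delta^{h+2}$ nodes. Take $K$ gadgets. Connect a leaf of each, by a path with $h$ inner nodes, to its own node of a binary tree. Choose the size of the binary tree so that there are $n$ nodes in total.

Each gadget draws its identifiers from its own pool of size $N$ inside $[n]$. All other nodes have fixed identifiers from $[2n]\setminus[n]$. No ball of radius $T$ meets two gadgets.

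For a gadget $j$ and a string $\omega$, the algorithm $\mathcal A_\omega$ of Section 2 induces a $T$-round rule on pool $j$. We extend it arbitrarily to labelings with repetitions. By Lemma 3.1, the gadget has an assignment of distinct identifiers under which $\mathcal A_\omega$ gives its center the color of a neighbor. This settles the case $a=0$.

For $a\ge1$, let the $j$-th guess select this assignment for gadget $j$. Each player simulates the nodes within distance $T$ of its gadgets and writes the combination of their strings. The strings of all remaining nodes are determined by the earlier aggregates. So the board determines every aggregate. By Lemma 2.1, on some input one guess equals the sequence of aggregates, and the coloring of that gadget is improper. ∎

*Proof of Corollary 1.5.* Part 1 is Theorem 1.1 with $a=0$ and $\Delta$ chosen as for Corollary 1.2. For part 2, take $h=\lfloor2^{c\sqrt{\log\Delta}}\rfloor$ and $n=\lceil\Delta^{h/c}\rceil$. Then $\log^*n=O(\log^*\Delta)$.

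For part 3, we use the union bound argument of [CKP16]. Suppose that $2\le h\le2^{c\sqrt{\log\Delta}}$ and $\Delta^{4h}\le\log n$. Consider the tree above with one gadget. It has at most $N^{\Delta^{h+2}}<n$ assignments of identifiers. Attach an independent random string to each identifier. If the algorithm fails with probability at most $1/n$, then some choice of strings works for all assignments. Fixing that choice gives a proper rule, contrary to Lemma 3.1. Taking $\log\Delta=\lceil(\log\log\log n/c)^2\rceil$ proves the claim. ∎

The upper bound combines the usual reduction to few seeds [Adl78, GK19] with the method of conditional expectations.

*Proof of Proposition 1.4.* By [HKNT22], a randomized LOCAL algorithm solves the problem in $\operatorname{poly}\log\log n$ rounds with failure probability at most $n^{-2}$. Let a *seed* assign a random string to every identifier.

There are $2^{\operatorname{poly}n}$ instances. By Hoeffding's inequality and a union bound, there is a list of $S=\operatorname{poly}n$ seeds of which fewer than $S/n$ fail on any given instance. We may take $S$ to be a power of $\lceil\log n\rceil$.

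Each node collects its neighborhood and determines the seeds under which its output is invalid. The total number of such pairs of a node and a seed is less than $S$. We split the list into $\lceil\log n\rceil$ equal parts, count the pairs for all parts in one aggregation step, and keep the part with the fewest. The count stays below the length of the list. After $O(\log n/\log\log n)$ repetitions, one seed remains, and its count is zero. ∎

## 5 Basic Information-Theoretic Tools

We measure information in nats. For two distributions, the total variation distance, the quantity $H^2$ and the Kullback–Leibler divergence satisfy the standard inequalities
$$\mathrm{TV}^2\le H^2\le\mathrm{KL},\qquad\mathrm{TV}\le\sqrt{\mathrm{KL}/2}.\tag{8}$$
The last is Pinsker's inequality. If $Y_1,\dots,Y_m$ are independent, the chain rule gives
$$\sum_iI(Y_i;Z)\le I(Y_1,\dots,Y_m;Z)\le\text{entropy of }Z.\tag{9}$$
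Here $I(Y_i;Z)$ is the expected divergence of the law of $Z$ given $Y_i$ from the law of $Z$.

It remains to prove the pointwise bounds used in Section 3.2. Fix a run $w$ and an interval $\mathcal I\subseteq[h]$. A *schedule* is a coordinatewise nondecreasing sequence $(s^t)_{t\in\mathcal I}$ of stage vectors with $s^t_w=t-1$. With $e_w$ the unit vector of $w$, put
$$G(s)=\sum_{t\in\mathcal I}\big(F(s^t+e_w)-F(s^t)\big).$$

**Lemma 5.1.** *Every schedule $s$ satisfies $\Pr[G(s)<-\gamma]\le e^{-\gamma}$. If $\tilde s$ is a schedule with $\tilde s^t\ge s^t$ for all $t\in\mathcal I$, then $\Pr[G(\tilde s)>G(s)+\gamma]\le e^{-\gamma}$.*

*Proof.* Let $P_t(s)$ be the conditional probability of the observed $t$-th step of $w$, given $R$ and the runs up to the stages $s^t$. Let $P^*_t$ be this probability when $j$ is given as well. The runs are independent given $R$ and $j$, so $P^*_t$ does not depend on the schedule. By Bayes' rule, the $t$-th term of $G(s)$ is $\ln(P^*_t/P_t(s))$. Hence
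$$e^{-G(s)}=\prod_{t\in\mathcal I}\frac{P_t(s)}{P^*_t},\qquad e^{G(\tilde s)-G(s)}=\prod_{t\in\mathcal I}\frac{P_t(s)}{P_t(\tilde s)}.$$

For the first product, reveal $R$ and $j$, and then reveal the runs according to $s$. For the second, reveal $R$, and then reveal the runs according to $\tilde s$. In both cases, each factor has conditional mean at most $1$. So both products have mean at most $1$, and Markov's inequality applies. ∎
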